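# Discrete Optimization Problems: Independence Forces Linearity up to a Bounded Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a linear objective function, the choice among solutions does not depend on the decisions on which they all agree. It has been known since 1959 that, on finite sets, this independence property does not imply linearity. We show that it does so up to a bounded number of variables. There is an absolute constant $C$ such that every independent objective function on a product of finite sets can be replaced by a linear one, at a loss no greater than the combined range of its $C$ most influential variables. The linear function can be found in polynomial time from comparisons alone. For 0-1 variables we also prove a sharper statement, without an algorithm: there is a linear function whose optimum, over any feasible set, becomes at least as good as the true optimum after at most $C$ of its variables are changed, possibly at the cost of feasibility.

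## 1 Introduction

A discrete optimization problem has the form

$$\max\{P(x):x\in\mathcal H\},\qquad \mathcal H\subseteq X=X_1\times\dots\times X_n, \tag{1}$$

where the sets $X_i$ are finite. If every $X_i$ is $\{0,1\}$, then $\mathcal H$ is a hypergraph. We call a function $u(x)=\sum_i u_i(x_i)$ **linear**, since it is linear in the indicator variables of the decisions "$x_i=a$".

Pekeč [14] asked why modelers almost always choose a linear objective function. He considered objective functions $f_S(\mathbf w)$ depending on a hyperedge $S$ and on numerical data $\mathbf w$. He showed that invariance of optimality under a change of units, together with locality, normality, completeness and a smooth separability condition, forces $f_S(\mathbf w)=\sum_{i\in S}C_{S,i}w_i$. He also suggested that smoothness might be dispensable.

That theorem gives linearity in the data. Its coefficients depend on $S$, so it does not give linearity in the decisions, and Section 3 shows that the gap can be large. We approach linearity in the decisions through a different invariance requirement.

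**Invariance under Fixed Decisions (IFD).** Suppose that all members of a feasible set have the same values on some set of variables. Replacing these common values by other common values takes optimal solutions to optimal solutions.

This is the principle of optimality: a subproblem can be solved without knowing what was decided elsewhere. It concerns only the ranking that $P$ induces on $X$.

**Remark.** In measurement theory **(IFD)** is called *independence*. For 0-1 variables it is de Finetti's axiom [6]. It implies linearity on sufficiently rich domains. Debreu [4] proved this for continuous rankings on connected domains with at least three essential variables. Other versions assume solvability [12], fine partitions [16], or an infinite supply of small atoms [13]. On finite domains it does not: Kraft, Pratt and Seidenberg [11] found an independent strict ranking of $\{0,1\}^5$ that no linear function induces. Exact linearity requires an unbounded family of cancellation conditions [7, 11, 17].

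How badly can linearity fail under **(IFD)** alone? We show that the failure does not grow with the size of the problem.

Under **(IFD)** each variable has a worst and a best value. Let $x{\uparrow}J$ and $x{\downarrow}J$ be obtained from $x$ by giving the variables in $J$ their best and their worst values, respectively.

**Theorem 1** *There is an absolute constant $C$ with the following property. If $P$ satisfies* **(IFD)** *on a product of finite sets, then there are a linear function $u$ and a set $J$ of at most $C$ variables such that, for all $x,y\in X$,*

$$u(x)\ge u(y)\ \Longrightarrow\ P(x{\uparrow}J)\ge P(y{\downarrow}J).$$

*Both $u$ and $J$ can be computed deterministically, in time polynomial in $\sum_i|X_i|$, from an oracle that compares values of $P$.*

Thus, for every $\mathcal H$, one linear optimization solves (1) to within the combined range of $C$ variables. The constant depends neither on $n$ nor on the sizes of the domains.

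Theorem 1 says little when a few variables outweigh all the others. For hypergraphs we remove this limitation. A single linear function works on all scales, and its error is charged to variables on which the two solutions differ.

**Theorem 2** *There is an absolute constant $C$ with the following property. If $P$ satisfies* **(IFD)** *on $\{0,1\}^n$, then there is $\mathbf v\in\mathbf R^n$ such that, whenever $\mathbf v^Tx\ge\mathbf v^Ty$, we have $P(x')\ge P(y)$ for some $x'$ obtained from $x$ by copying at most $C$ coordinates from $y$.*

The example in [11] shows that neither theorem holds with $C=0$.

The closest earlier results concern numerical stability. Kalton and Roberts [9] proved that a set function with $g(\emptyset)=0$ and $|g(S\cup T)-g(S)-g(T)|\le1$ for disjoint $S,T$ is within $45$ of an additive one. Better constants appear in [5, 8], and related results for continuous preferences in [2]. We use the Kalton–Roberts theorem in proving Theorem 2.

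Numerical stability does not suffice for Theorem 1, for two reasons. On large domains it loses a factor of order $\log n$ (Section 3). And even for 0-1 variables, finding the additive function with polynomially many queries loses a factor $\sqrt n$, up to logarithms [3, 5]. Theorem 1 shows that an exactly independent ranking removes both losses.

## 2 Proofs of the Theorems

Write $x\preceq y$ for $P(x)\le P(y)$. Applied to two-element feasible sets, **(IFD)** says that a comparison does not depend on the values the two points share. In particular, each $X_i$ is ranked. We discard variables whose values are all equivalent, and we denote a worst value of each variable by $0$.

A point is *on* a set $A$ of variables if it vanishes outside $A$. Objects are *disjoint*, or *avoid* each other, if they are on disjoint sets. For disjoint points, $x+y$ combines their nonzero coordinates. A **letter** is a point with one nonzero coordinate. The **top** $1_A$ is a best point on $A$.

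Whenever $z$ avoids $x$ and $y$, we have

$$x\preceq y\iff x+z\preceq y+z. \tag{2}$$

Hence inequalities on disjoint sets of variables can be added. Also, if $z_1\preceq\dots\preceq z_N$ are disjoint, a sum of some of them does not decrease when its terms are replaced by distinct terms with indices at least as large.

To **deal** variables into classes is to sort them by their tops and distribute them cyclically. Once its largest variable is removed, a class has a top no greater than that of any other class.

All constants in $O(\cdot)$ are absolute.

The proofs proceed as follows. In Section 2.1 we use some variables to measure the others. In Section 2.2 this yields a scale that is additive up to a bounded error. In Section 2.3 we show that whenever a measurement is too coarse to produce a linear function, the ranking supplies the parts for a finer one. This proves Theorem 1. In Section 2.4 we join linear functions across scales and prove Theorem 2.

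### 2.1 Rulers and readings

Let the point $\delta$ avoid $A$. A **ruler** of mesh $\delta$ on $A$ is a sequence $0=Q^0,\dots,Q^N$ of points on $A$, its *marks*, with $Q^{i+1}\preceq Q^i+\delta$.

Suppose that $p$ avoids $A$ and $\delta$, and that $p\preceq z\preceq p+Q^N$. Let $Q$ be the last mark with $p+Q\preceq z$, and $Q'$ the first with $z\preceq p+Q'$. Then

$$p+Q\preceq z\preceq p+Q+\delta,\qquad z\preceq p+Q'\preceq z+\delta, \tag{3}$$

where the second statement assumes that $z$ avoids $\delta$. We call this *rounding* $z$ down or up over $p$. Unless stated otherwise, $p=0$.

**Lemma 3** *Let a ruler of mesh $\delta$ on $A$ end at $1_A$, and let $a$ avoid $A$ and $\delta$. Let $b_1,\dots,b_m\succeq a+\delta$ be disjoint and avoid $A$. If $x,y$ are on $A$ and $x+b_1+\dots+b_m\preceq y$, then there are points $x=z_0,z_1,\dots,z_m\preceq y$ on $A$ with $z_{i-1}+a\preceq z_i$.*

**Proof:** Obtain $z_i$ by rounding $z_{i-1}+a$ up. By induction this is possible, and $z_i\preceq z_{i-1}+b_i\preceq x+b_1+\dots+b_i$. ∎

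An **instrument** consists of the following pairwise disjoint objects:

- *units* $0\prec d_1\preceq\dots\preceq d_{11}$, with sum $D$;
- one or more points, called *moduli*, such that $D\preceq e\preceq e'+d_1$ for all moduli $e,e'$;
- at least five rulers of mesh $d_1$, whose last marks are $\succeq$ every modulus.

Let $x$ avoid some modulus and be $\preceq$ every modulus. Take a ruler avoiding $x$. A **reading** of $x$ on this ruler is the mean of $\epsilon_k$ in a periodic sequence of marks $Q_k$ and digits $\epsilon_k\in\{0,1\}$ such that

$$Q_{k+1}+\epsilon_ke\ \preceq\ Q_k+x\ \preceq\ Q_{k+1}+\epsilon_ke+\sigma \tag{4}$$

for every modulus $e$ avoiding $x$ and every sum $\sigma$ of two units. This adapts Poincaré's rotation number and the standard sequences of measurement theory [12].

Readings exist. Let $e$ be the largest modulus avoiding $x$, and start at $Q_0=0$. If $Q_k+x\preceq e$, put $\epsilon_k=0$ and round $Q_k+x$ down to obtain $Q_{k+1}$. Otherwise put $\epsilon_k=1$ and round down over $e$. All marks obtained are $\preceq e$, and the sequence is eventually periodic. It satisfies (4) for this $e$ with $d_1$ in place of $\sigma$. The second unit allows $e$ to be replaced by a smaller modulus.

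**Lemma 4** *Let $x_1,\dots,x_p$ and $y_1,\dots,y_q$ have readings $s_1,\dots,s_p$ and $t_1,\dots,t_q$ on $p+q$ different rulers. Suppose that these rulers and some modulus $e$ avoid all these points. Let $\sigma_1,\dots,\sigma_q$ be sums of two units that avoid $y_1,\dots,y_{q-1}$. If*

$$x_1+\dots+x_p+\sigma_1+\dots+\sigma_q\preceq y_1+\dots+y_q,$$

*where the terms on each side are disjoint, then $\sum s_i\le\sum t_j$.*

**Proof:** We build a closed walk of points avoiding $e$. Start with $\sum y_j$ plus one mark from each periodic sequence. A round has three parts.

1. Replace $\sum y_j$ by $\sum x_i+\sum\sigma_j$.
2. For each $i$, replace $Q_k+x_i$ by $Q_{k+1}$ on the ruler of $x_i$.
3. For $j=1,\dots,q$ in order, replace $Q_{k+1}+\sigma_j$ by $Q_k+y_j$ on the ruler of $y_j$. These sequences are thus run backwards.

The walk closes after $N$ rounds, where $N$ is a common period. By (2) and (4), each step $Z\to Z'$ is *neutral* ($Z\succeq Z'$), a *loss* ($Z\succeq Z'+e$), or a *gain* ($Z+e\succeq Z'$). The digits $1$ account for $N\sum s_i$ losses and $N\sum t_j$ gains.

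By (2), a neutral step can be absorbed into an adjacent step. An adjacent loss and gain, in either order, combine into a neutral step. If there were more losses than gains, we would be left with a closed walk of losses only. This is impossible, since $e\succ0$. ∎

Only the left inequality of (4) was used for the $x_i$, and it does not involve the units.

Put $\Delta=d_1+\dots+d_7$ and fix a reading of $\Delta$ on each ruler. The largest of these is the **error** $\eta$ of the instrument. It is positive, since otherwise (4) would give $Q_k\prec Q_{k+1}$ for all $k$.

A set of variables is **free** if it avoids the units, at least five rulers, and some modulus. We write $t(x)$ for a chosen reading of $x$. Necessarily $t(0)=0$.

**Lemma 5** *Consider points that lie on one free set and are $\preceq$ every modulus.*

1. *Any two readings of a point differ by at most $2\eta$.*
2. *If $x_1+x_2\preceq y_1+y_2+d_1$, then $t(x_1)+t(x_2)\le t(y_1)+t(y_2)+9\eta$.*
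3. *If $z_{i-1}+D\preceq z_i$ for $i=1,\dots,m$, then $t(z_m)\ge t(z_0)+(m-4)\eta$.*

**Proof:** For part 1, apply Lemma 4 to $x+\sigma_1+\sigma_2\preceq x+\Delta$. Readings on different rulers therefore differ by at most $\eta$, and readings on the same ruler by at most $2\eta$.

For part 2, add $d_2+\dots+d_7$ to both sides. Apply Lemma 4 with $y_3=\Delta$ on five rulers avoiding the free set, and use part 1.

For part 3, let $\Delta^+=\Delta+d_8+d_9$. By Lemma 4, its readings are at least $\eta$ on all rulers except possibly one. Choose three nonexceptional rulers avoiding the free set. Read $\Delta^+$ on the first, and read the $z_i$ alternately on the other two. Since $z_{i-1}+\Delta^++(d_{10}+d_{11})\preceq z_i$, Lemma 4 shows that each step increases the reading by at least $\eta$. Part 1 finishes the proof. ∎

In particular, readings on a free set are monotone and additive up to $O(\eta)$.

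### 2.2 An almost additive scale

**Proposition 6** *There are absolute constants $s$ and $c$ with the following property. Let $0\prec d_1\preceq\dots\preceq d_s$ be disjoint, with sum $d$. Let $Y_1,\dots,Y_{20}$ be disjoint sets avoiding $d$, where $Y_k$ carries a ruler of mesh $d_1$ ending at $1_{Y_k}$. Suppose that*

$$d\preceq1_{Y_k}\preceq1_{Y_l}+1_{Y_{l'}}\qquad\text{for distinct }k,l,l'.$$

*Then there is a function $g\ge0$ of the points on $Y=\bigcup Y_k$, with $g(0)=0$, such that*

- *(a) $|g(x+y)-g(x)-g(y)|\le c$;*
- *(b) $x\preceq y+d_1$ implies $g(x)\le g(y)+c$;*
- *(c) $x+d\preceq y$ implies $g(x)+1\le g(y)$.*

*A value of $g$ can be computed in time polynomial in the number of marks and variables.*

**Proof:** Let $M$ be the largest of the tops $1_{Y_k}$. Concatenating the rulers in twos gives ten rulers whose last marks are $\succeq M$. Round $M$ up on three of them to obtain three moduli. Together with the other seven rulers and $d_1,\dots,d_{11}$, they form an instrument in which every $Y_k\cup Y_l$ is free.

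Let $x^k$ be the part of $x$ on $Y_k$, and define

$$g(x)=\frac1\eta\sum_k t(x^k).$$

Property (a) follows from Lemma 5(2). The running time follows from the construction of readings.

Given $x$ and $y$, we next find $y'\succeq y$ with $g(y')\le g(y)+O(1)$ such that either $x^k\preceq y'^k$ for all $k$, or $x^k\succeq y'^k$ for all $k$. Suppose that $x^k\prec y^k$ and $x^l\succ y^l$, and put $z=y^k+y^l$. If $x^k+x^l\preceq z$, round $z$ up over $p=x^l$ on $Y_k$. Otherwise round it up over $p=x^k$ on $Y_l$. In $y$, replace $z$ by the resulting point $p+Q'$.

By (3) and Lemma 5(2), this does not lower $y$ and raises $g(y)$ by at most $9$. It also makes $y$ agree with $x$ on one more of the twenty sets. So at most twenty such steps produce $y'$.

If $x\preceq y+d_1$, then in either case $x^k\preceq y'^k+d_1$ for all $k$. Lemma 5(2) gives (b).

For (c), let $s=240m$. If $x+d\preceq y$, then $x\prec y'$, so $x^k\preceq y'^k$ for all $k$. Split $d$ into twenty sums $b^k$ of $12m$ terms each. For some $k$ we must have $x^k+b^k\preceq y'^k$. Lemma 3, with $a=D$ and $\delta=d_{12}$, and Lemma 5 give $t(y'^k)\ge t(x^k)+(m-O(1))\eta$. Hence $g(y)\ge g(x)+m-O(1)$, and a large constant $m$ gives (c). ∎

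### 2.3 From almost additive to linear

**Proposition 7** *Let $\preceq$ satisfy* **(IFD)** *on a product of finite sets. Suppose that*

$$|g(x+y)-g(x)-g(y)|\le1,\qquad x\preceq y\Rightarrow g(x)\le g(y)+1,$$

*and that $|g(a)|\le1$ for every letter $a$. Then there is a linear function $u$ with $|g-u|=O(1)$. It can be computed in polynomial time from comparisons and values of $g$.*

**Proof:** We may ignore any bounded number of variables, since they affect $g$ by $O(1)$.

*Step 1: a first instrument.* Take the tops of the eleven largest variables as units, and let $\delta$ be the smallest of them. Deal the other variables into eight classes. Let $G$ be one class without its largest variable. It suffices to approximate $g$ on each such $G$.

Let $e$ be the smallest top of the other seven classes. Then $1_G\preceq e$. If $e\prec D$ or $g(e)\le1$, then $g=O(1)$ on $G$ and we are done. Otherwise use $e$ as the only modulus. The remaining six classes give rulers of mesh $\delta$, by adding their tops one variable at a time.

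Every later instrument will have six rulers and this same modulus. From now on, multiply all readings and errors by $g(e)$. Applying $g$ to (4) and averaging over a period gives

$$t(x)=g(x)+O(1). \tag{5}$$

In particular, the first instrument has error $O(1)$.

*Step 2: finer instruments.* A **pair** $(a,b)$ consists of letters $a\preceq b$ on $G$. It occupies one or two variables. As in the differencing method [10], we treat a pair as a new element.

Formally, given disjoint pairs, replace the variables of each by one binary variable whose values $0$ and $1$ stand for $a$ and $b$. The resulting ranking satisfies **(IFD)**. So disjoint pairs can be added, compared, and built into instruments, and every pair is $\preceq\delta$. After subtracting its value at the new origin, $g$ satisfies its hypotheses with $O(1)$ in place of $1$. Thus (5) remains valid. Pairs are always made of original letters, so these constants do not accumulate.

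We need two facts.

**(A)** Call $\ell\ge100$ disjoint pairs *witnesses* for an instrument if they lie on a free set, each is $\succeq d_{11}$, and their sum is $\preceq\delta$. In that case $\eta\le c_1/\ell$, for an absolute constant $c_1$.

Indeed, add the witnesses eleven at a time. Lemma 5(3) and (5) give $(\lfloor\ell/11\rfloor-4)\eta=O(1)$.

**(B)** Call a variable of $G$ *fresh* if the current instrument avoids it. Suppose that we have disjoint pairs on fresh variables, forming six groups and eleven further pairs. Suppose that each group has sum $\succeq d_1$. Suppose also that each of the eleven is $\succeq$ every pair in the groups, and that their sum is $\preceq\delta$. Then we can **refine** the instrument as follows.

The eleven pairs become the new units. Assign one group $p_1,p_2,\dots$ to each ruler. Between its marks $Q^i$ and $Q^{i+1}$, insert $Q^i+p_1,\ Q^i+p_1+p_2,\dots$ for as long as these are $\prec Q^{i+1}$. The new ruler has the smallest new unit as its mesh.

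If the old and new errors are $\eta$ and $\eta'$, then the old and new readings of a point on $G$ avoiding both instruments differ by $O(\eta+\eta')$. To see this, apply Lemma 4 to $x+\sigma_1+\sigma_2\preceq x+\Delta$ on three different rulers. Read the left side with one instrument and the right side with the other, as the comment after that lemma allows.

*Step 3: the sweep.* An instrument has **level** $L$ if $\eta\le c_2/L$ and its rulers contain at most $144L$ variables of $G$. Fix an absolute $c_2\ge c_1$ such that the first instrument has level $50$. From an instrument of level $L\ge50$ we will obtain either the function $u$ or an instrument of level at least $2L$.

The **mass** of a family of disjoint pairs $(a_j,b_j)$ on fresh variables is $t(\sum b_j)-t(\sum a_j)$. By Lemma 5(2), mass is nonnegative, additive and monotone on disjoint families, each up to $O(\eta)$. A family with sum $\preceq d_1$ has mass $O(\eta)$.

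Suppose now that $\sum a_j$ and $\sum b_j$ are points on fresh variables, with letters $a_j\preceq b_j$. The pairs $(a_j,b_j)$ need not be disjoint, but each meets at most two others. They therefore split into three families of disjoint pairs. If these have masses $\mu_1,\mu_2,\mu_3$, then

$$t\Big(\sum b_j\Big)-t\Big(\sum a_j\Big)=\mu_1+\mu_2+\mu_3+O(\eta)\ \ge\ -O(\eta). \tag{6}$$

For a set $I$ of letters, a *word* of length $k$ is a sum of $k$ letters of $I$ on different variables. To form the *lowest* word of length $k$, take the lowest letter of each variable in $I$ and keep the $k$ lowest of these. The *highest* word is defined symmetrically. Matching letters in sorted order and using (6), we see that the reading of any word of length $k$ lies between the readings of these two, up to $O(\eta)$.

Call $I$ **loose** if, for some $k$, the reading of the highest word exceeds that of the lowest by more than $K/L$. The constant $K$ is fixed in Step 5.

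Scan the letters on fresh variables in increasing order, adding each to a current set. As soon as this set is loose, record it. Its first and last letters form a pair, its **span**. Mark the variables of the span, skip their letters from then on, and begin a new set. Stop when the letters are exhausted or $6L+34$ sets have been recorded.

*Step 4: fewer than $6L+34$ sets are recorded.* Call each recorded set without its last letter a *cell*, and likewise the final unfinished set. No cell is loose. Every letter on an unmarked fresh variable lies in a cell.

Consider a nonempty cell involving $N$ variables. Let $f(k)$ be the reading of its lowest word of length $k$. Every word of that length has reading $f(k)+O(1/L)$. Hence there is $\gamma=O(1/L)$ with

$$|f(j+k)-f(j)-f(k)|\le\gamma\qquad(j+k\le N).$$

Put $h(k)=f(k)-kf(N)/N$ and $H=\max|h|$. Since $|h(k)+h(N-k)|\le\gamma$, some $k\le N/2$ has $|h(k)|\ge H-\gamma$. Then $H\ge|h(2k)|\ge2H-3\gamma$, so $H\le3\gamma$.

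Define $u$ on letters as follows, and extend it additively.

- On unmarked fresh variables, $u(a)=f(N)/N$ for the cell containing $a$.
- On marked variables, $u(a)=t(a)$.
- For variables of $G$ in a ruler, delete that ruler and restore their original domains. Let $u(a)$ be a reading by the remaining instrument, whose error is at most $\eta$.
- On the at most $22$ variables of $G$ in the units, $u(a)=0$.

A point on fresh variables is a sum of $O(L)$ words and letters. On each of them $u$ agrees with $t$ up to $O(1/L)$, and each addition costs another $O(1/L)$. So $u=t+O(1)=g+O(1)$ on such points. The same argument applies to the $O(L)$ variables of $G$ in each of the six rulers. Thus $u=g+O(1)$ on $G$.

*Step 5: $6L+34$ sets are recorded.* The implied constants in this step do not depend on $K$.

The spans $(a_j,b_j)$ are disjoint and satisfy $a_1\preceq b_1\preceq a_2\preceq b_2\preceq\dots\preceq\delta$. Replacing the last $b_j$ by $\delta$, and then each earlier $b_j$ by $a_{j+1}$, shows that $\sum b_j\preceq\sum a_j+\delta$. That is, the sum of the spans is $\preceq\delta$.

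Let $I$ be the recorded set with the smallest span $(a,b)$. Divide the other spans into three collections of $2L+11$. Since $I$ is loose, (6) gives a family of disjoint pairs from $I$ with mass at least $(K/3-O(1))/L$. Each of its pairs meets at most two spans, so it avoids one of the collections. Hence some subfamily $F$ has mass at least $(K/9-O(1))/L$ and avoids a whole collection $W$.

Every pair $(a',b')\in F$ is $\preceq$ every span $(a'',b'')\in W$, because

$$b'+a''\preceq b+a''\preceq a+b''\preceq a'+b''.$$

By (5), the individual masses of the spans in $W$ add up to $O(1)+O(L\eta)=O(1)$. So one of them, and hence every pair in $F$, has mass $O(1/L)$.

List $F$ in decreasing order. We refine the instrument in rounds $r=1,2,\dots$. Round $r$ begins with $\ell_r$ pairs that will be witnesses for the refined instrument. For $r=1$ these are the $\ell_1=2L$ largest spans in $W$.

1. Choose the new units. In round $1$ they are the other eleven spans in $W$. In later rounds they are the next eleven pairs of the list.
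2. Remove six consecutive groups from the front of the list, each as short as possible with sum $\succeq d_1$, the current smallest unit.
3. Refine by **(B)**. By **(A)**, the new error is at most $c_1/\ell_r$.
4. Let $m_r$ be the size of the largest group. If $m_r\le2\ell_r$, stop. Otherwise take this group, without its last pair, as the next witnesses. Thus $\ell_{r+1}=m_r-1\ge2\ell_r$.

The pairs chosen in item 4 are valid witnesses. They lie in a single ruler, they precede the next units in the list, and their sum is below a former unit and hence $\preceq\delta$. The new units in every round have sum $\preceq\delta$, since eleven witnesses dominate them.

We check that the list never runs out. The instrument at the start of round $r$ has error $O(2^{-r}/L)$. What the round removes from the list, whether or not it can be completed, splits into at most $23$ parts. Each part is a single pair or has sum $\prec d_1$. For $r\ge2$ the single pairs are also $\preceq d_1$, and for $r=1$ their masses were bounded above. So the removed mass is $O(2^{-r}/L)$. By **(B)**, passing to the new readings changes the remaining mass by $O(2^{-r}/L)$ as well. The total loss over all rounds is $O(1/L)$. Fix $K$ so that the initial mass exceeds it.

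The list is finite, so the process stops in some round $r$. Put $L'=\ell_r\ge2L$. The rulers have gained at most $12\sum m_i\le72L'$ variables, and $144L+72L'\le144L'$. The new instrument therefore has level $L'$.

Witnesses are disjoint, so $L'\le n$. After $O(\log n)$ rounds in all, we must reach Step 4.

*Step 6: running time.* Everything except the readings plainly takes polynomial time. Store each ruler as its original marks together with its successive groups. The marks are increasing, so we can round down in polynomial time, one refinement after another.

The construction of a reading iterates the map $(j,Q_k)\mapsto(j+\epsilon_k,Q_{k+1})$, where $j$ is an integer and the marks are $\preceq e$. This map preserves the lexicographic order. Indeed, rounding is monotone, and $\epsilon_k=1$ implies $Q_{k+1}\preceq x$.

It follows that sums of $N$ consecutive digits from different starting marks differ by at most $1$. Thus $N$ steps determine the unscaled reading to within $1/N$. Since $g(e)=O(n)$, taking $N=n^3$ adds an error $O(n^{-2})$ to each scaled reading. The terms $O(1/L)$ above absorb it. ∎

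**Proof of Theorem 1:**
Let $C=(s+1)m$, where $m\ge20$ is a constant fixed below. If there are at most $C$ variables, put them all in $J$. Otherwise let $J$ consist of the $C$ variables with the largest tops $d_1\preceq\dots\preceq d_C$. Put $d=d_1+\dots+d_s$. Then $1_J$ is a sum of $m$ disjoint points, each $\succeq d+d_{s+1}$.

Deal the other variables into $Y_1,\dots,Y_{20}$, with union $Y$. Adding tops one at a time gives rulers of mesh $d_1$ on each $Y_k$ and on $Y$. Moreover, $1_{Y_k}\preceq1_{Y_l}+d_1$ for all $k,l$.

If some $1_{Y_l}\prec d$, then every $1_{Y_k}\preceq d+d_{s+1}$. So $1_Y\preceq1_J$, and $u=0$ works.

Otherwise Proposition 6 applies. The function $g/c$ satisfies the hypotheses of Proposition 7 on $Y$. We can therefore compute a linear $u$ with $|g-u|\le c'$, for an absolute constant $c'$. Extend $u$ by zero on $J$.

Suppose that $x,y$ are on $Y$ and $x+1_J\preceq y$. Lemma 3, with $a=d$ and $\delta=d_{s+1}$, together with (b) and (c), gives $g(y)\ge g(x)+m-c$. For $m>c+2c'$ this implies $u(y)>u(x)$. The theorem follows by contraposition. ∎

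### 2.4 Hypergraphs

Now let all variables be binary. Complementing a variable only changes the sign of its coefficient. So we may identify points with subsets of $[1,n]$ and assume that

$$\emptyset\prec\{1\}\preceq\dots\preceq\{n\}.$$

Put $\kappa=s+20$. Call $i$ a **break** if

$$\{i\}\succ\{i-\kappa,\ i-2\kappa,\dots\}\cap[1,n].$$

Not being a break is a finite analogue of Mackenzie's atom-swarming condition [13]. A **block** is a maximal interval whose only break is its first element. The blocks partition $[1,n]$.

Using $\kappa-1$ singletons and $\kappa$ arithmetic progressions, we see that

$$\text{for a break }l,\text{ the set }[1,l-1]\text{ splits into fewer than }2\kappa\text{ sets, each }\preceq\{l\}. \tag{7}$$

**Lemma 8** *There is an absolute constant $C_1$ with the following property. For every block $[l,r]$ there are a set $E\subseteq[l,r]$ with $|E|\le C_1$ and weights $u_i$, equal to $0$ for $i<l$ and at least $1$ on $[l,r]$, such that*

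$$S,T\subseteq[1,r],\quad S\cap E=\emptyset,\quad S\succeq T\quad\Longrightarrow\quad u(S)\ge u(T)-C_1 .$$

**Proof:** If the block has fewer than $21s$ elements, give each weight $1$ and take $E=\emptyset$.

Otherwise let $E$ consist of its first $s$ elements, and use these as $d_1,\dots,d_s$. Deal $Y=[1,r]\setminus E$ into $Y_1,\dots,Y_{20}$. Any $j\kappa$ consecutive elements of $[1,r]$ include at least $j$ elements of each $Y_k$. Since no $i\in(l,r]$ is a break, it follows that

$$\{i\}\preceq Y_k\cap[1,i-1]\qquad(l<i\le r,\ 1\le k\le20).$$

For $i<l$ we have $\{i\}\preceq d_1$. So the subsets of $Y_k$, listed in binary counting order, form a ruler of mesh $d_1$.

Each $Y_k$ has at least $s$ elements above $E$, so $E\preceq Y_k$. Both the largest element of $Y_k$ and the rest of $Y_k$ are $\preceq$ any other class. Hence Proposition 6 applies.

The Kalton–Roberts theorem gives an additive $\nu$ on $Y$ with $|g-\nu|\le45c$. By (b), the negative values $\nu_i$ have total absolute value $O(1)$. By (b) and (7), $\sum_{i<l}|\nu_i|=O(1)$.

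Let $N=s\lceil45c+1\rceil$. By (c), any $N$ elements above $E$ have $g\ge45c+1$, and so $\nu\ge1$. Thus fewer than $N$ elements above $E$ have $N\nu_i<1$.

Put $u_i=\max(N\nu_i,1)$ above $E$, $u_i=1$ on $E$, and $u_i=0$ below $E$. Then $\sum_{i\in Y}|u_i-N\nu_i|=O(1)$. The claim follows from (b), applied to $T\setminus E\preceq S$. ∎

**Proof of Theorem 2:**
Let $B_1,B_2,\dots$ be the blocks in increasing order. Let $u^j$ and $E_j$ be given by Lemma 8, with $C_1$ an integer, and put $U_j=u^j(B_j)$. Define

$$\Lambda=24\kappa^2C_1,\qquad\lambda_1=1,\qquad\lambda_{j+1}=\lambda_j(1+U_j/\Lambda),\qquad v_i=\lambda_ju^j_i\quad(i\in B_j).$$

The elements below $B_j$ have total weight $\Lambda(\lambda_j-1)$. Every other element has weight at least $\lambda_j$.

Let $C_2=\Lambda+9\kappa C_1$ and $C=C_1+C_2$. Suppose that $S,T$ are disjoint and that $S\setminus R\succ T$ whenever $|R|\le C$. We show that $v(S)>v(T)$. By (2), the contrapositive for $S=y\setminus x$ and $T=x\setminus y$ is the theorem.

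Necessarily $|S|>C$. Remove the $C_2$ largest elements of $S$, and let $B_j=[l,r]$ contain the largest remaining element. Remove $E_j$ too, and call the rest $S'$. Then $T\prec S'\preceq[1,r]$.

Write $u=u^j$, $T'=T\cap[1,r]$ and $T''=T\setminus T'$. We have

$$v(S)\ge\lambda_j(u(S')+C_2),\qquad v(T')\le\lambda_j(u(T')+\Lambda). \tag{8}$$

By Lemma 8, the number $m=u(S')-u(T')+C_1$ is nonnegative. We claim that

$$v(T'')\le\lambda_j(m+7\kappa C_1). \tag{9}$$

We may assume that there is some $b\in T''$. Apply (7) to the break $r+1$. Each resulting part $Z$ satisfies $T'\cup Z\preceq T'\cup\{b\}\prec S'$, so $u(Z\setminus T')\le m$. Summing over the parts gives $U_j-u(T')\le2\kappa m$. Since $S'$ avoids $T'$, also $u(T')\le u(S')+C_1\le2\kappa m+C_1$. Hence

$$U_j\le4\kappa m+C_1 .$$

By (7), any $2\kappa$ elements above $r$ are together $\succeq[1,r]\succ T$. It follows that $|T''|<2\kappa$. By the definition of a break, it also follows that the block of $b$ begins at or before $r+2\kappa^2$.

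Every $i\in(r,b]$ satisfies $\{i\}\preceq[1,r]$. Lemma 8, applied to the block of $i$, shows that its unscaled weight is at most $C_1$. The blocks strictly between $B_j$ and the block of $b$ therefore have total unscaled weight at most $2\kappa^2C_1\le\Lambda$. So the multiplier of the block of $b$ is at most $3\lambda_{j+1}$, and

$$v(T'')\le6\kappa C_1\lambda_{j+1}=\lambda_j\Big(6\kappa C_1+\frac{U_j}{4\kappa}\Big).$$

This proves (9). Finally, (8) and (9) give

$$v(S)-v(T)\ge\lambda_j(C_2-C_1-\Lambda-7\kappa C_1)>0. \qquad ∎$$

## 3 Discussion

The hypotheses of [14] cannot take the place of **(IFD)**. Let $4$ divide $n$, and split the ground set into halves $A$ and $B$. Put $f_\emptyset=0$ and, for nonempty $S$,

$$f_S(\mathbf w)=\frac{1+\min(|S\cap A|,|S\cap B|)}{|S|}\sum_{i\in S}w_i .$$

This objective function has all five properties assumed in [14]. Take $\mathbf w=(1,\dots,1)$, and let $T$ contain half of $A$ and half of $B$. Every linear function rates one of $A,B$ at least as highly as one of $T$ and its complement. Yet $n/4$ changes are needed to make $A$ or $B$ as good as either of those sets.

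Proposition 7 is false without the ranking. Let $X_i=\{0,\dots,n\}$, and let $p_a(x)$ be the fraction of the coordinates of $x$ that equal $a$. The entropy

$$g(x)=-\sum_{a\ge1}p_a(x)\log_2p_a(x)$$

is a version of Ribe's example [15]. It is additive up to $1$ and is at most $1$ on letters. It equals $0$ on constant vectors and $\log_2n$ on permutations of $1,\dots,n$. A linear function has the same average over the nonzero constant vectors as over the permutations. So it differs from $g$ somewhere by at least $\frac12\log_2n$. What an independent ranking adds is that differences far below the error of $g$ can still be compared exactly, and Step 5 turns them into a finer scale.

Both conclusions also hold when $P$ satisfies **(IFD)** only after its ties are suitably broken, with best and worst values taken in the refined ranking. This covers bottleneck objectives and the *nice cancelable* valuations of fair division [1]. For monotone rankings the coefficients in Theorem 2 are nonnegative. Hence, if allocations that are envy-free up to $k$ goods exist for all additive valuations in some setting, then allocations that are envy-free up to $k+C$ goods exist there for all nice cancelable valuations.

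Three questions remain open. Our constants are effective but very large, and we do not know whether $C=1$ suffices. We do not know whether the vector in Theorem 2 can be found in polynomial time. Nor do we know whether Theorem 2 extends to arbitrary finite domains.
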